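\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}\newcommand{\one}{\mathbf{1}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\V}{\mathcal{V}}\newcommand{\E}{\mathcal{E}}\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}\newcommand{\U}{\mathcal{U}}\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}\newcommand{\B}{\mathcal{B}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
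\newcommand{\eps}{\varepsilon}\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{A Fixed-Parameter Approximation Scheme for Minimizing Algebraic Connectivity by Edge Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep community detection removes edges or nodes in order to lower the algebraic connectivity of a graph. Exhaustive search finds the best $h$ removals in time $n^{O(h)}$, while the known guarantee for the greedy Fiedler vector rule concerns only an upper bound on the eigenvalue. We give a guarantee for the eigenvalue itself. For every unweighted graph, a randomized algorithm removes at most $h$ edges and comes within a factor $1+\eps$ of the least attainable algebraic connectivity, in time $f(h,\eps)\,n^{O(1)}$. For node removal we obtain the same ratio in time $f(d_{\max},\eps)\,n^{O(1)}$, where $d_{\max}$ is the maximum degree. The function $f$ is computable but very large. For edge removal we also prove that every ratio below $2$ is NP-hard, that exact optimization is W[1]-hard in $h$, and that the greedy rule has unbounded ratio already for $h=2$. The main step is to learn the Fiedler vector of a near-optimally pruned graph before the removed edges are known.
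\end{abstract}

\section{Introduction}

A few edges or nodes can hide a bottleneck of a network. Chen and Hero \cite{CH} call a community deep if it appears only after such elements are removed. They propose to remove the elements that most reduce the algebraic connectivity $\lambda_2$ \cite{Fiedler}. The same objective is used to assess vulnerability \cite{Asif} and to suppress synchronization \cite{Luo}.

Optimal batch removal is a combinatorial search, so \cite{CH} uses a greedy rule based on the local Fiedler vector centrality (LFVC). The rule is supported by a $1-1/e$ guarantee for a submodular surrogate, the decrease of the Rayleigh quotient of a \emph{fixed} Fiedler vector. This leaves open whether one can compete with optimal batch removal on $\lambda_2$ itself without enumerating the batches. The surrogate cannot settle the question, because the removals that matter most change the Fiedler vector.

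We answer the question for edge removal in all unweighted graphs. With the exact budget $h$, the optimum can be approximated within $1+\eps$ in randomized time $f(h,\eps)n^{O(1)}$, where the exponent is an absolute constant (Theorem \ref{thm_edge}). The error is relative to the optimum, however far below the original connectivity that lies. For node removal the same holds with the maximum degree as the parameter (Theorem \ref{thm_node}). For edges, standard complexity assumptions exclude both a polynomial dependence on $h$ and an exact algorithm of this kind (Theorem \ref{thm_hard}). These are results about worst-case complexity. Our $f$ is too large for practical use.

There are two obstacles. An eigenvalue comes with no terminals to separate, and its normalization is not convex. Moreover, the optimal edges can be hidden among many edges that look alike. We first show that when every removed edge is essential, the pruned graph has a spectral gap and its Fiedler vector has a single scale. Random walks on the \emph{unpruned} graph then reveal an approximation of that vector, which makes the normalization linear. Further walks, combined with flow augmentation \cite{KKPW}, arrange the candidates for each removed edge in a linear order. One minimum cut then selects all the edges together.

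Sec. \ref{sec_prelim} reviews earlier work and the tools we use. Sec. \ref{sec_main} states the main theorems, Sec. \ref{sec_alg} develops the algorithm, and Sec. \ref{sec_limits} gives the lower bounds. Sec. \ref{sec_con} concludes, and the appendices contain the proofs. Matrices and vectors are in boldface, and $\|\cdot\|$ is the Euclidean norm. We write $\x_+$ and $\x_-$ for the positive and negative parts of $\x$, and $\one_\A$ for the indicator of a set $\A$.

\section{Algebraic Connectivity, Random Walks, and Small Cuts}
\label{sec_prelim}

\subsection{The graph Laplacian}
Let $G=(\V,\E)$ be a simple undirected unweighted graph with $n$ nodes and Laplacian $\bL$. Let $\bP$ be the orthogonal projection onto $\one^\perp$. Then
\[
\lambda_2(G)=\min_{\bP\y\ne\mathbf 0}\frac{\y^T\bL\y}{\|\bP\y\|^2},\qquad
\y^T\bL\y=\sum_{uv\in\E}(y_u-y_v)^2 .
\]
A minimizer orthogonal to $\one$ is a Fiedler vector. The edge-LFVC of $uv$ is $(y_u-y_v)^2$ for a unit Fiedler vector $\y$. A connected graph has $n^{-2}\le\lambda_2\le n$.

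\subsection{Earlier work on additions and removals}
Ghosh and Boyd \cite{GB} used the score $(y_u-y_v)^2$ to \emph{add} edges. Maximizing $\lambda_2$ by additions is NP-hard \cite{MA}, and approximation algorithms based on a convex relaxation are known \cite{Kolla,MPS}. They exploit the concavity of $\lambda_2$ in the edge weights, which works against minimization. The removal methods of \cite{CH,Asif,Luo} are heuristics for $\lambda_2$ itself.

Among related removal problems, minimizing edge connectivity has an approximation scheme \cite{Zen}. For maximizing a two-terminal effective resistance, Etesami \cite{Ete} proved hardness results and gave an $n|\E|$-approximation. We know of no earlier algorithm that minimizes $\lambda_2$ within any constant factor in time $f(h)n^{O(1)}$.

\subsection{Random walks on networks}
In a network with conductances, consider the continuous-time walk that jumps along each edge at a rate equal to its conductance. We use the following standard facts, together with the Dirichlet and Rayleigh principles \cite{LP}. Per unit of time spent at a node $a$, departures that reach a set $\B$ before returning to $a$ occur at rate $C_{\rm eff}(a,\B)$, the effective conductance. Now start the walk at a node $o$ and stop it when it has spent time $t$ there. The expected time at each node connected to $o$ is $t$. For disjoint sets $\A\ni o$ and $\B$, the expected number of passages from $\A$ to $\B$ is $t\,C_{\rm eff}(\A,\B)$.

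\subsection{Two tools for small cuts}
In a graph $H$ with distinct nodes $p_1,p_2$, call $\cS$ a \emph{$k$-side} if it is connected, contains $p_1$, avoids $p_2$, and has at most $k$ edges leaving it.

\begin{fact}[Important cuts; \cite{Marx}, {\cite[Sec.~8.2]{Cygan}}]
\label{fact_imp}
In time $4^kn^{O(1)}$ one can list at most $4^k$ $k$-sides such that every $k$-side is contained in one of them.
\end{fact}

\begin{fact}[Flow augmentation; {\cite[Theorem 3.1]{KKPW}}]
\label{fact_aug}
Given $H,p_1,p_2,k$, a randomized polynomial-time algorithm outputs a sequence of distinct nodes with the following property. Let $\cS$ be a $k$-side, and let $uv$ be an edge such that $u\in\cS$ and $v$ is joined to $p_2$ by a path avoiding $\cS$. With probability $2^{-O(k^4\log k)}$, the node $v$ directly follows $u$ in the sequence, and the terms in $\cS$ are exactly those up to $u$.
\end{fact}

To obtain this form, replace each edge by two opposite arcs. In the language of \cite{KKPW}, the arcs leaving $\cS$ form a star cut whose core contains $(u,v)$. With the stated probability, the cited algorithm adds arcs, none leaving $\cS$, and returns at most $k$ paths from $p_1$ to $p_2$ that cover the core and each leave $\cS$ once. Output one of these paths at random.

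\section{Optimal Batch Removal}
\label{sec_main}
Define
\[
\OPT_h(G)=\min_{\F\subseteq\E,\ |\F|\le h}\lambda_2(G-\F).
\]

\begin{thm}
\label{thm_edge}
There are a computable function $f$ and a randomized algorithm with the following property. Given a simple unweighted graph $G$, an integer $h\ge1$ and $\eps\in(0,1]$, it runs in time $f(h,\eps)n^{O(1)}$ and returns a set $\F'$ of at most $h$ edges such that, with probability at least $2/3$,
\[
\lambda_2(G-\F')\le(1+\eps)\,\OPT_h(G).
\]
\end{thm}
\begin{proof}
See Appendix \ref{app_edge}.
\end{proof}

For a node set $\R$, let $G-\R$ be the subgraph induced on $\V\setminus\R$.

\begin{thm}
\label{thm_node}
There are a computable function $f$ and a randomized algorithm with the following property. Given a simple unweighted graph $G$ of maximum degree $d_{\max}$, an integer $1\le q\le n-2$ and $\eps\in(0,1]$, it runs in time $f(d_{\max},\eps)n^{O(1)}$ and returns a set $\R'$ of at most $q$ nodes such that, with probability at least $2/3$,
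\[
\lambda_2(G-\R')\le(1+\eps)\min_{|\R|\le q}\lambda_2(G-\R).
\]
\end{thm}
\begin{proof}
See Appendix \ref{app_node}.
\end{proof}

In both theorems the exponent of $n$ is absolute. Repeating the algorithm and keeping the best output reduces the failure probability geometrically.

\section{The Proposed Removal Algorithm}
\label{sec_alg}
In this section and Appendices \ref{app_struct}--\ref{app_node}, a \emph{constant} is a positive number computable from $h$, $\eps$ and previously chosen constants. The notation $O(\cdot)$ hides such constants, except in exponents of $n$. A \emph{procedure} is a randomized algorithm whose running time is a constant times a fixed power of $n$.

\subsection{Essential removal sets}
Put $\gamma=\eps/(4h)$. Fix a set $\F_0$ of at most $h$ edges such that $G-\F_0$ is connected. Choose $\F\subseteq\F_0$ to minimize $(1+\gamma)^{|\F|}\lambda_2(G-\F)$, and let $\lambda=\lambda_2(G-\F)$. Then
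\begin{equation}
\label{eq_ess}
\lambda\le(1+\eps/3)\,\lambda_2(G-\F_0),\qquad
\lambda_2(G-\F+e)\ge(1+\gamma)\lambda\quad(e\in\F).
\end{equation}
The algorithm always tries the empty set, so we assume $\F\ne\varnothing$. Let $\bK$ be the Laplacian of $G-\F$, let $\x$ be a unit Fiedler vector of $\bK$, and let $\T$ be the set of endpoints of $\F$. The algorithm knows none of these objects. By enumeration it does know a number $\ell$ with $\ell\le\lambda\le2\ell$. Set
\[
\bM=\bI+\bK/\ell,\qquad \bG=\bM^{-1},\qquad \|\y\|_*^2=\y^T\bM\y .
\]
Thus $\bM\x=\kappa\x$ with $\kappa=1+\lambda/\ell\in[2,3]$.

An edge \emph{crosses} the level $t$ if exactly one of its ends has $x_v>t$. Let $\mu$ be the measure on $\mathbb R$ with density $\sum_{v:x_v>t}x_v$ at $t$. It is the zero-bias transform \cite{GR} of the distribution of the entries of $\x$. Summing $\bK\x=\lambda\x$ over $\{v:x_v>t\}$ shows that $\lambda$ times this density is the sum of $|x_u-x_v|$ over the edges of $G-\F$ that cross $t$.

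For a Borel set $\B$ define $\x^\B$ by $x^\B_v=\int_0^{x_v}\one_\B(t)\,dt$. Then $\x^T\bK\x^\B=\lambda\mu(\B)$, so $\mu$ is a probability measure. The map $x_v\mapsto x_v^\B$ is monotone, $1$-Lipschitz and fixes $0$. Hence
\begin{equation}
\label{eq_level}
\|\x^\B\|^2\le\x^T\x^\B=\mu(\B),\qquad
(\x^\B)^T\bK\x^\B\le\lambda\mu(\B),\qquad
\|\x^\B\|_*^2\le3\mu(\B).
\end{equation}

\begin{lemma}
\label{lem_struct}
There are constants $c_1,C_1$ and a power of two $\sigma\in[1/(8\sqrt n),1]$ such that:
\begin{enumerate}
\item[(a)] $\lambda_3(\bK)\ge(1+\gamma)\lambda$.
\item[(b)] For $0<s\le1$, we have $\mu([-s\sigma,s\sigma])\le s^{\gamma/4}$ and $\mu(\{|t|>\sigma/s\})\le2s^{\gamma/4}$. Every set of length at most $s\sigma$ has $\mu$-measure at most $2s^{\gamma/8}$.
\item[(c)] We have $\lambda\le C_1\sigma^2$, and $|x_u-x_v|\ge c_1\sigma$ for $uv\in\F$. For $u\in\T$, we have $\Gamma_{uu}\le C_1\sigma^2$ and $|x_u|\le C_1\sigma$.
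\item[(d)] For each constant $\tau$ there is a constant $N(\tau)$ such that $n\sigma^2\ge N(\tau)$ implies $\min(\|\x_+\|,\|\x_-\|)\le\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app_struct}.
\end{proof}

\subsection{Sampling the pruned graph}
Form a network $G^+$ by giving each edge of $G$ conductance $1/\ell$ and joining a new node $o$ to every node with conductance $1$. Put $x_o=0$ and $\T^+=\T\cup\{o\}$. The energy of $\x$ in $G^+-\F$ is $\|\x\|_*^2\le3$.

A \emph{$\rho$-walk} is the walk on $G^+$ started at $o$ and stopped after time $\rho\sigma^2$ at $o$. Its \emph{trace} $H$ is the simple graph on $\V\cup\{o\}$ formed by the traversed edges. For constant $\rho$ it takes $O(n^4)$ steps in expectation, and it can be sampled without knowing $\F$.

For the analysis we also use the walk on $G^+-\F$ from a node $u$ until it hits $o$. Call its last node before $o$ the \emph{exit} $Z$. Both its expected time at $v$ and $\Pr(Z=v)$ equal $\Gamma_{uv}$, which is at most $\min(\Gamma_{uu},\Gamma_{vv})$. Since $\bG^2\preceq\bG$,
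\begin{equation}
\label{eq_exit}
\mathbb E_u x_Z=x_u/\kappa,\qquad \mathbb E_u x_Z^2\le\Gamma_{uu},\qquad
|\mathbb E_u y_Z|\le\sqrt{\Gamma_{uu}}\,\|\y\|\quad\text{for all }\y.
\end{equation}

A level $s$ is \emph{$w$-clear} if $|s-x_a|\ge w\sigma$ for all $a\in\T^+$. Every closed interval of length $(4h+2)w\sigma$ contains such a level. A \emph{request} is a triple $(u,\W,\A)$ with $u\in\T\cap\W$ and $\A\subseteq\W\subseteq\V$. It is \emph{$\beta$-likely} if, with probability at least $\beta$, the walk on $G^+-\F$ from $u$ stays in $\W$ until it hits $o$ and has its exit in $\A$.

\begin{lemma}
\label{lem_trace}
For all constants $w,\beta$ there are constants $\rho,c$ with the following property. Fix one or two $w$-clear levels, and one or two $\beta$-likely requests whose sets $\W$ each lie on one side of each level. Fix $e\in\F$ incident to the starting node of a request. With probability at least $c$, the trace $H$ of a $\rho$-walk satisfies:
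\begin{enumerate}
\item[(i)] $e\in H$, and no edge of $\E\setminus\F$ in $H$ crosses any of the levels;
\item[(ii)] for each request, $H$ contains a path inside $\W$ from $u$ to a node $p\in\A$, and the edge $po$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app_trace}.
\end{proof}

A level set of $\x$ may have a large boundary in $G$. Lemma \ref{lem_trace} makes that boundary small in $H$ while keeping the connections we need. This is what allows Facts \ref{fact_imp} and \ref{fact_aug} to be applied.

\subsection{Learning the Fiedler vector}
Call $\Omega\subseteq\V$ a \emph{$\delta$-support} if $|\Omega|=O(\sigma^{-2})$ and $\sum_{v\notin\Omega}x_v^2\le\delta^2$. The implied constant may depend on $\delta$.

\begin{lemma}
\label{lem_support}
For each constant $\delta$ there is a procedure with input $G,\ell,\sigma$ and a node $a$ that, for at least one choice of $a$, returns a $\delta$-support with probability at least $1/2$.
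\end{lemma}
\begin{proof}
See Appendix \ref{app_support}.
\end{proof}

\begin{lemma}
\label{lem_learn}
Let $\xi\le1$ and $\delta\le\gamma\xi/16$ be constants, and suppose that $\lambda\le(1+\delta)\ell$. Given $G,\ell,\sigma$ and a $\delta$-support, a procedure returns $\g\perp\one$ such that $\|\g-\x\|\le\xi$ with at least constant probability.
\end{lemma}
\begin{proof}
See Appendix \ref{app_learn}.
\end{proof}

\subsection{Chains of candidate edges}
A \emph{chain} is a sequence $(u_1,v_1),\dots,(u_N,v_N)$ of oriented edges of $G$ with distinct tails and distinct heads. Orient each $e=(u,v)\in\F$ so that $x_u>x_v$. A chain \emph{$\eta$-captures} $e$ if it contains $e$, both ends of every earlier edge have $\x$-value at least $x_u-2\eta\sigma$, and both ends of every later edge have $\x$-value at most $x_v+2\eta\sigma$.

\begin{lemma}
\label{lem_chain}
Let $\eta<c_1/4$ be a constant, and let the constant $\delta$ be small enough in terms of $\eta$. Given $G,\ell,\sigma$ and a $\delta$-support, a procedure returns a chain that $\eta$-captures any fixed $e\in\F$ with at least constant probability.
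\end{lemma}
\begin{proof}
See Appendix \ref{app_chain}.
\end{proof}

\subsection{Selection by one minimum cut}
Suppose we have $\g$, and $r\le h$ chains with numbers $\alpha_i<\beta_i$ for $i=1,\dots,r$. Call $\y$ \emph{feasible} if each chain $i$ has an index $j$ such that $\y$ is at least $\beta_i$ on $u_1,v_1,\dots,u_j$ and at most $\alpha_i$ on $v_j,u_{j+1},\dots,v_N$. We say that $\y$ \emph{selects} the edge $u_jv_j$.

For $e\in\E$, let $\B_e$ be the complement of the union of the intervals $(\alpha_i,\beta_i)$ over the chains that contain $e$ in either orientation. Put $\phi_e(t)=\int_0^t\one_{\B_e}$ and
\begin{equation}
\label{eq_Phi}
\Phi(\y)=\frac1\ell\sum_{e=uv\in\E}\bigl(\phi_e(y_u)-\phi_e(y_v)\bigr)^2-2\g^T\y .
\end{equation}
Appendix \ref{app_edge} shows that a minimum cut minimizes $\Phi$ over the feasible vectors on a fine grid. It also fixes the grid and the constants $\xi,\eta,\delta$ used in Algorithm \ref{alg}.

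\begin{algorithm}
\caption{Near-optimal batch edge removal}
\label{alg}
\begin{algorithmic}
\State \textbf{Input:} graph $G$, budget $h$, accuracy $\eps$
\State If $G$ has a cut with at most $h$ edges, return it
\For{all powers $\ell\in[1/(2n^2),n]$ of $1+\delta$, powers $\sigma\in[1/(8\sqrt n),1]$ of $2$, $a\in\V$ and $r\le h$}
\For{a constant number of trials}
\State Sample $\Omega$, $\g$ and $r$ independent chains (Lemmas \ref{lem_support}--\ref{lem_chain})
\State Draw $\alpha_i<\beta_i$ uniformly from the multiples of $\eta\sigma$ in $[-C_1\sigma,C_1\sigma]$
\State Minimize $\Phi$ over feasible grid vectors, if any exist, and record the selected edges
\EndFor
\EndFor
\State Among the recorded sets and $\varnothing$, return one whose removal gives the least $\lambda_2$
\end{algorithmic}
\end{algorithm}

\section{Limits of Efficient and Greedy Removal}
\label{sec_limits}

\begin{thm}
\label{thm_hard}
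The following hold for edge removal in simple unweighted graphs.
\begin{enumerate}
\item[(a)] When $h$ is part of the input, approximating $\OPT_h$ within any fixed factor below $2$ is NP-hard.
\item[(b)] Finding an optimal removal set is W[1]-hard with parameter $h$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic algorithm attains ratio $1+\eps$ in time $f(h)(n/\eps)^{O(1)}$.
\item[(c)] For every $\delta>0$ there is a connected graph $G$ with $\OPT_2(G)=0$ on which two greedy edge-LFVC removals leave algebraic connectivity at least $(1-\delta)\lambda_2(G)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app_hard}.
\end{proof}

Part (c) shows that the greedy rule approximates neither the optimal eigenvalue nor the optimal decrease. This is consistent with the guarantee in \cite{CH}, which refers to the surrogate.

\section{Conclusion}
\label{sec_con}
For a fixed number of edge removals and fixed $\eps$, optimal batch removal can be matched within $1+\eps$ in randomized polynomial time of absolute degree. Three questions remain open. We do not know whether node removal has such a scheme with $q$ in place of $d_{\max}$. We do not know how small $f$ can be made. Finally, Theorem \ref{thm_hard} does not determine the best ratio attainable in time polynomial in both $n$ and $h$.

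\appendices

\section{Proof of Lemma \ref{lem_struct}}
\label{app_struct}
(a) Restoring an edge is a positive rank-one perturbation. Interlacing and (\ref{eq_ess}) give $\lambda_3(\bK)\ge\lambda_2(G-\F+e)\ge(1+\gamma)\lambda$.

(b) Let $\y=\x^\B$, $m=\mu(\B)$ and $\chi=(\bP\y)^T(\x-\y)$. Then $\x^T\y=m$ and $\|\bP\y\|^2=m-\chi$. By (\ref{eq_level}) and (a),
\[
m\ge\y^T\bK\y/\lambda\ge m^2+(1+\gamma)(m-\chi-m^2).
\]
Therefore
\begin{equation}
\label{eq_split}
\chi\ge\tfrac\gamma2\,m(1-m).
\end{equation}
Take $\B=[-\theta,\theta]$ and write $m=m(\theta)$. This is a continuous, piecewise linear, nondecreasing function. For almost all $\theta$,
\[
\chi\le2\theta\|\x-\y\|_1\le2\theta\sum_{|x_v|>\theta}|x_v|=2\theta\,m'(\theta).
\]
So, while $0<m<1$, the function $\log\frac m{1-m}$ grows at rate at least $\gamma/4$ in $\log\theta$.

Let $m(\sigma_0)=1/2$. Since $m(1)=1$ and $m'\le\sqrt n$, we have $1/(4\sqrt n)\le\sigma_0\le1$. Integration gives $m(\theta)\le(\theta/\sigma_0)^{\gamma/4}$ for $\theta\le\sigma_0$, and $1-m(\theta)\le(\sigma_0/\theta)^{\gamma/4}$ for $\theta\ge\sigma_0$. The first two bounds follow with $\sigma$ the power of two in $(\sigma_0/2,\sigma_0]$. The density of $\mu$ is at most $1/|t|$. Hence a set of length $s\sigma$ has measure at most $m(\sqrt s\,\sigma)+\sqrt s\le2s^{\gamma/8}$.

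(c) Let $e=uv\in\F$ and $J=x_u-x_v\ge0$. Testing $G-\F+e$ with $\x$ gives $J^2\ge\gamma\lambda$. For $\z\perp\one,\x$, the vector $(z_u-z_v)\x-J\z$ takes equal values at $u$ and $v$. Testing with it gives $\gamma\lambda(z_u-z_v)^2\le J^2\z^T\bK\z$. Decomposing an arbitrary $\y$ along $\one$, $\x$ and their orthogonal complement, we get by Cauchy--Schwarz
\begin{equation}
\label{eq_res}
(y_u-y_v)^2\le D\,\y^T\bK\y/\lambda,\qquad D=2J^2/\gamma .
\end{equation}
Apply this to $\x^\B$. For $\B=[x_v,x_u]$ it gives $\mu(\B)\ge\gamma/2$, and for $\B=\{|t|>J/4\}$ it gives $\mu(\B)\ge\gamma/8$. By (b), the first forces $J\ge c_1\sigma$ and the second forces $J=O(\sigma)$. Thus $\lambda=O(\sigma^2)$.

Let $\z=\bG(\mathbf e_u-\mathbf e_v)$. Then $\x^T\z=J/\kappa$, so $\|\z\|^2\ge J^2/9$. The entries of $\z$ sum to zero. By the maximum principle they are largest at $u$ and smallest at $v$. Hence, by (\ref{eq_res}),
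\[
\|\z\|_\infty\le z_u-z_v=\max_{\y\neq\mathbf 0}\,(y_u-y_v)^2/\|\y\|_*^2\le D .
\]
The maximum principle off $\{u,v\}$ now gives $|z_p|\le D(\Gamma_{pu}/\Gamma_{uu}+\Gamma_{pv}/\Gamma_{vv})$ for all $p$. The columns of $\bG$ sum to one, so
\[
J^2/9\le\|\z\|_\infty\|\z\|_1\le D^2(1/\Gamma_{uu}+1/\Gamma_{vv}).
\]
Thus one of $\Gamma_{uu},\Gamma_{vv}$ is $O(\sigma^2)$. So is the other, because the triangle inequality for the norm defined by $\bG$ gives $|\sqrt{\Gamma_{uu}}-\sqrt{\Gamma_{vv}}|\le\sqrt D$. Finally, $y_u^2\le\Gamma_{uu}\|\y\|_*^2$ for all $\y$, so $|x_u|=O(\sigma)$.

(d) With $\B=(0,\infty)$, inequality (\ref{eq_split}) reads
\[
\tfrac\gamma2\|\x_+\|^2\|\x_-\|^2\le\|\x_+\|_1\|\x_-\|_1/n .
\]
Splitting the entries at absolute value $s\sigma$ and using (b) gives $\|\x\|_1/\sqrt n\le s^{\gamma/8}+1/(s\sigma\sqrt n)$. For $s=(n\sigma^2)^{-1/4}$ this tends to zero as $n\sigma^2\to\infty$. \qed

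\section{Proof of Lemma \ref{lem_trace}}
\label{app_trace}
An \emph{excursion} is a piece of a walk between consecutive visits to $\T^+$. The walk can be generated from independent Poisson processes of excursions, one for each $a\in\T^+$, indexed by the time spent at $a$. Excursion rates are invariant under reversal. Apart from single steps along $\F$, the excursions and their rates are the same in $G^+$ and $G^+-\F$.

\emph{Needed excursions.} Fix a request. For $a\in\T$ and $b\in\T^+\setminus\{a\}$, the \emph{class} $(a,b)$ consists of the excursions of $G^+-\F$ from $a$ to $b$ whose nodes other than $o$ lie in $\W$. If $b=o$, we also require the exit to lie in $\A$.

The walk in the request uses a class of rate $r$ at most $\Gamma_{ua}r\le C_1\sigma^2r$ times in expectation. Let $r_0$ be a small constant multiple of $\sigma^{-2}$. Then classes of rate below $r_0$ are used with probability at most $\beta/2$. Hence some sequence of at most $2h$ classes, each of rate at least $r_0$, leads from $u$ to $o$. Call these classes \emph{needed}.

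By Lemma \ref{lem_struct}(c) we may assume $r_0\le1/\ell$. The single step along $e$ from the starting node of its request is one more needed class. If every needed class occurs, then $e\in H$ and (ii) holds.

\emph{Forbidden excursions.} Forbid every excursion that crosses one of the levels along an edge of $\E\setminus\F$. Such an excursion from $a$ reaches the side of the level not containing $a$. By the Dirichlet principle in $G^+-\F$, these excursions have rate at most $3/(w\sigma)^2$ per level. Next, whenever the remaining excursions from $a$ to some $b\ne a$ have total rate below $r_0$, forbid them too. The forbidden set is invariant under reversal, has rate $O(\sigma^{-2})$ at each $a$, and is disjoint from the needed classes.

Generate a walk using only the excursions that are not forbidden. On $\T^+$ it is a network walk whose nonzero conductances are at least $r_0$. The starting node $a$ of a needed class has resistance $R\le2h/r_0$ to $o$ in this network. Departures from $o$ reach $a$ at rate $1/R$. From $a$, the class is used before the return to $o$ with probability at least $r_0/(r_0+1/R)$. So departures from $o$ that use the class have rate at least $1/(R+1/r_0)\ge r_0/(2h+1)$.

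For a large constant $\rho$, all needed classes therefore occur with probability at least $3/4$. By Markov's inequality, the total time at $\T^+$ is at most $4(2h+1)\rho\sigma^2$ with probability at least $3/4$. Given both events, the independent processes of forbidden excursions have no point during these times with probability $e^{-O(1)}$. In that case the generated walk is the true $\rho$-walk, and (i) and (ii) hold. \qed

\section{Proof of Lemma \ref{lem_support}}
\label{app_support}
Choose constants $\theta,\Lambda$ such that $[-\theta\sigma,\theta\sigma]$ and $\{|t|>\Lambda\sigma\}$ both have $\mu$-measure at most $(\delta/4)^2$. Let $\tau\le\delta/4$ be a small constant, specified below. If $n\sigma^2<N(\tau)$, return $\V$.

Otherwise choose the sign of $\x$ so that $\|\x_-\|\le\tau$. By (\ref{eq_level}), $\|\x_-\|_*^2\le3\tau^2$, so the entries of $\x_-$ on $\T$ are at most $\sqrt{3C_1}\tau\sigma$. For small $\tau$, the higher end $a$ of an edge of $\F$ thus has $x_a\ge c_1\sigma/2$. This is our choice of $a$.

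Call $\A\subseteq\{v:x_v\ge\theta\sigma\}$ \emph{large} if $\sigma^2|\A|\ge(\delta/4\Lambda)^2$. We construct a random list of constant size that meets any fixed large set with constant probability.

For $t\ge0$, the matrix $\bG-e^{-t\bM}\bG=\int_0^te^{-s\bM}ds$ has nonnegative entries. Expand $\one_\A$ in eigenvectors of $\bM$. The constant component contributes a nonnegative amount, so Lemma \ref{lem_struct}(a) gives
\[
{\Pr}_a(Z\in\A)\ge(e^{-t\bM}\bG\one_\A)_a
\ge e^{-\kappa t}\Bigl(\frac{c_1\theta}{6}\,\sigma^2|\A|-e^{-\gamma t}\sqrt{C_1\sigma^2|\A|}\Bigr).
\]
For a suitable constant $t$ and all large $\A$, this is at least a constant $2\beta$ that does not depend on $\tau$.

Let $\W=\{v:x_v>\theta'\sigma\}$ for a constant $\theta'<\min(\theta,c_1/2)$. Let $\mathcal D$ be the event that the walk from $a$ visits $\V\setminus\W$ before $o$. The strong Markov property and (\ref{eq_exit}) give $\mathbb E_a[x_Z;\mathcal D]\le\theta'\sigma$. Applying (\ref{eq_exit}) to $\x_-$ as well, we get
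\[
\theta\sigma\,{\Pr}_a(\mathcal D,\ Z\in\A)\le\theta'\sigma+\sqrt{C_1}\,\sigma\tau .
\]
Choose $\theta'$ and $\tau$ so that the right side is at most $\beta\theta\sigma$. Then $(a,\W,\A)$ is $\beta$-likely.

Put $w=\theta'/(4h+2)$ and apply Lemma \ref{lem_trace} with a $w$-clear level $s\in[0,\theta'\sigma]$. Note that $s\ge w\sigma$. At most $(w\sigma)^{-2}$ nodes lie above $s$, so the expected number of edges of $H$ joining them to $o$ is at most $2\rho/w^2$. Hence, for a constant $k$, the following holds with probability at least $c/2$. The component of $a$ in the part of $H$ above $s$ is a $k$-side for the pair $(a,o)$, and it contains a node of $\A$ adjacent to $o$ in $H$.

Apply Fact \ref{fact_imp}, and list all neighbors of $o$ in $H$ that lie in one of the returned sets. The list has at most $k4^k$ nodes. It is computed without reference to $\A$, and it meets $\A$ with probability at least $c/2$.

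Let $\nu_v$ be the probability that $v$ is listed, and let $\nu_0=c\theta^2\sigma^2/2$. The set $\A_0=\{v:x_v\ge\theta\sigma,\ \nu_v<\nu_0\}$ has at most $(\theta\sigma)^{-2}$ elements. The list meets it with probability less than $c/2$, so it is not large.

Draw $O(\sigma^{-2}\log n)$ independent lists, and let $\Omega$ consist of the nodes in at least a fraction $\nu_0/2$ of them. Then $|\Omega|\le2k4^k/\nu_0$. By Chernoff's bound, with probability at least $1/2$ the set $\Omega$ contains every $v$ with $\nu_v\ge\nu_0$. In that case a node outside $\Omega$ has $x_v<0$, or has $0\le x_v<\theta\sigma$, or lies in $\A_0$. By (\ref{eq_level}), the norm of $\x$ outside $\Omega$ is at most
\[
\tau+\delta/4+\bigl(\Lambda\sigma\sqrt{|\A_0|}+\delta/4\bigr)\le\delta . \tag*{\qedsymbol}
\]

\section{Proof of Lemma \ref{lem_learn}}
\label{app_learn}
Run a $\rho$-walk, and let $\U\subseteq\V$ be the set of visited nodes. Departures from $o$ reach a given $u\in\T$ at rate at least $1/\Gamma_{uu}$. For a large constant $\rho$ we therefore have $\T\subseteq\U$ with probability at least $3/4$.

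On this event the rows of $\bM$ and $\bI+\bL/\ell$ outside $\U$ coincide. So the following two operators can be computed. Let $\bG_\U$ be the inverse of the principal submatrix of $\bM$ on $\V\setminus\U$, padded with zeros. Let $\bPsi\z$ be the vector that equals $\z$ on $\U$ and satisfies $\bM\bPsi\z=\mathbf 0$ outside $\U$. It has the least $\|\cdot\|_*$ among vectors with those values on $\U$. The matrix $\bPsi$ is nonnegative with row sums at most one.

Let $\bPi$ be the coordinate projection onto $\Omega$, and let $\omega_u=\sum_{v\in\Omega}\Psi_{vu}$. By Jensen's inequality,
\begin{equation}
\label{eq_omega}
\|\bPi\bPsi\z\|^2\le\sum_{u\in\U}\omega_uz_u^2,\qquad \sum_{u\in\U}\omega_u\le|\Omega|=O(\sigma^{-2}).
\end{equation}

\emph{Step 1: the walk oscillates rarely.} Choose a constant $\eta$ with $(2\eta\sigma)^2|\Omega|\le\delta^2/2$, and put $w=\eta/(4h+2)$. Some translate $\mathcal L$ of $\eta\sigma\mathbb Z$ consists of $w$-clear levels. The function $d_v=\min(\operatorname{dist}(x_v,\mathcal L),w\sigma)$ is constant on $\T^+$. Its energy is therefore at most $3$ in all of $G^+$, including $\F$.

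Call $v$ \emph{near} if $d_v\le w\sigma/4$ and \emph{far} if $d_v\ge3w\sigma/4$. The effective conductance between these two sets is at most $12/(w\sigma)^2$. Call an edge of $G^+-\F$ \emph{steep} if $\x$ changes along it by more than $w\sigma/4$. The steep edges have total conductance at most $48/(w\sigma)^2$. So, with probability at least $3/4$, the steep steps and the passages between near and far nodes number at most a constant $k$ in total. Assume this and $\T\subseteq\U$.

Call a segment of the walk \emph{calm} if it has no steep step and does not visit both a near and a far node. Among disjoint segments, at most $k$ are not calm. If a calm segment avoids near nodes, none of its steps outside $\F$ passes over a point of $\mathcal L$. If it avoids far nodes, none passes over a midpoint between consecutive points of $\mathcal L$. In both cases, after $\F$ is deleted from the graph traversed by the segment, $\x$ varies by at most $\eta\sigma$ on each component.

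\emph{Step 2: guessing $\x$ on $\U$.} A sequence of weighted items can be cut into $O(N)$ consecutive blocks, each of which is a single item or has at most a fraction $1/N$ of the weight. Put weight $\omega_u$ on the first visit to $u$, and cut the walk in this way. For each block, take a depth-first tour of a spanning tree of the graph it traverses. Move each weight of the block to one occurrence of its node in the tour, and cut the tour in the same way. This partitions $\U$ into $O(N^2)$ groups. (That small cuts can be captured by small samples is an idea from \cite{Klein,FM}.)

Each tour uses edges of $\F$ at most $2h$ times. Hence $\x$ varies by at most $\eta\sigma$ on every group, except for groups of total weight at most $(k+2h)|\Omega|/N$.

Choose a constant $\Lambda$ such that $\y=\x^{[-\Lambda\sigma,\Lambda\sigma]}$ has $\|\x-\y\|_*\le\delta$. Choose the constant $N$ so that $(2\Lambda\sigma)^2(k+2h)|\Omega|/N\le\delta^2/2$. Define $\z$ by giving each group a uniformly random multiple of $\eta\sigma$ in $[-\Lambda\sigma,\Lambda\sigma]$. With constant probability $\z$ is within $2\eta\sigma$ of $\y$ on all unexceptional groups. Then $\sum_u\omega_u(z_u-y_u)^2\le\delta^2$, and (\ref{eq_omega}) gives
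\[
\|\bPi\bPsi(\z-\x)\|\le\delta+\|\x-\y\|_*\le2\delta .
\]

\emph{Step 3: solving for $\x$.} The equation $\bM\x=\kappa\x$ gives $\x=\bPsi\x+\kappa\bG_\U\x$. We have $\bG_\U\preceq(\bI+\bL/\ell)^{-1}$, and $\lambda_2(G)\ge(1+\gamma)\ell$ by (\ref{eq_ess}). So $\bQ=\bP\bG_\U\bP$ has norm at most $1/(2+\gamma)$. Let $b$ be the mean of $\bPsi\x$. Apply $\bPi\bP$ and use $\kappa-2\le\delta$ and $\|\x-\bPi\x\|\le\delta$:
\[
\bigl\|(\bI-2\bPi\bQ\bPi)\bPi\x-(\bPi\bPsi\x-b\one_\Omega)\bigr\|\le2\delta .
\]
Since $|b|\sqrt{|\Omega|}\le\|\bPsi\x\|\le2$, we can guess $\hat b$ with $|\hat b-b|\sqrt{|\Omega|}\le\delta$ from a constant number of values. Return
\[
\g=\bP(\bI-2\bPi\bQ\bPi)^{-1}(\bPi\bPsi\z-\hat b\one_\Omega).
\]
The inverse has norm at most $3/\gamma$. Therefore $\|\g-\x\|\le\delta+15\delta/\gamma\le\xi$. \qed

\section{Proof of Lemma \ref{lem_chain}}
\label{app_chain}
Let $e=(u,v)$ and $w=\eta/(4h+2)$. Choose $w$-clear levels
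\[
s_1\in[x_u-2\eta\sigma,\,x_u-\eta\sigma],\qquad s_2\in[x_v+\eta\sigma,\,x_v+2\eta\sigma].
\]
Then $s_2<s_1$ and $|s_i|\ge w\sigma$. Let $\W_1=\{p\in\V:x_p>s_1\}$ and $\W_2=\{p\in\V:x_p\le s_2\}$.

Let $\pi$ be the probability that the walk on $G^+-\F$ from $u$ stays in $\W_1$ until it hits $o$. The strong Markov property and (\ref{eq_exit}) give
\[
x_u/\kappa\le(1-\pi)s_1/\kappa+\sqrt{\pi\Gamma_{uu}}.
\]
Hence $\eta\sigma\le\pi|s_1|+3\sqrt{\pi\Gamma_{uu}}=O(\sigma\sqrt\pi)$, and $\pi$ is at least a constant $2\beta$.

If $s_1<0$, put $\A_1=\W_1$. If $s_1>0$, put $\A_1=\W_1\cap\Omega$. In the second case (\ref{eq_exit}) bounds $\Pr_u(Z\in\W_1\setminus\Omega)$ by $\sqrt{C_1}\delta/w$, which is at most $\beta$ for small $\delta$. So $(u,\W_1,\A_1)$ is $\beta$-likely. By symmetry so is $(v,\W_2,\A_2)$, where $\A_2=\W_2$ if $s_2>0$ and $\A_2=\W_2\cap\Omega$ otherwise.

Sample $H$ as in Lemma \ref{lem_trace}. The set $\Omega\cup\{p:|x_p|\ge w\sigma\}$ has $O(\sigma^{-2})$ nodes. By Markov's inequality there is a constant $k$ such that, with constant probability, (i) and (ii) hold and at most $k$ edges of $H$ join $o$ to this set. Assume this event.

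Let $\cS_1$ be the component of $u$ in the subgraph of $H$ induced by the nodes with value above $s_1$, including $o$ if it qualifies. Define $\cS_2\ni v$ likewise from the values at most $s_2$. These sets are disjoint, and at most $h+k$ edges leave each. By (ii), each $\cS_i$ contains a node $p_i$ that is either $o$ or a neighbor of $o$ in $\Omega$. There are at most $k+1$ such nodes, and the procedure guesses $p_1$ and $p_2$ uniformly.

Apply Fact \ref{fact_aug} to $(p_1,p_2)$ with cut size $h+k$. Apply it independently to $(p_2,p_1)$ and reverse the output. With constant probability both sequences contain the step $(u,v)$, everything before it in the first lies in $\cS_1$, and everything after it in the second lies in $\cS_2$. Keep the oriented edges of $G$ that are steps of both sequences. They carry two linear orders.

Call an element \emph{regular} if no element precedes it in the first order and follows it in the second. The two orders agree on the regular elements. Indeed, whatever precedes a regular element in the first order must also precede it in the second. (Flow paths are aligned in a similar spirit in the bundled cut algorithms of \cite{KKPW,KKPW3}.) The edge $e$ is regular because $\cS_1\cap\cS_2=\varnothing$.

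Return the regular edges in their common order. Those before $e$ lie inside $\cS_1$ and those after it lie inside $\cS_2$, so the chain $\eta$-captures $e$. \qed

\section{Proof of Theorem \ref{thm_edge}}
\label{app_edge}
If $G$ has a cut of at most $h$ edges, Algorithm \ref{alg} is optimal. Otherwise every removal of at most $h$ edges leaves $G$ connected. Let $\F_0$ be optimal. If $\F=\varnothing$, the empty set suffices by (\ref{eq_ess}).

Put $\xi=\eps/100$. By Lemma \ref{lem_struct}(b), choose $\eta<c_1/(12h)$ so that sets of length at most $12h\eta\sigma$ have $\mu$-measure at most $\xi$. Choose $\delta$ small enough for Lemmas \ref{lem_learn} and \ref{lem_chain}. Consider the iteration with $\ell\le\lambda\le(1+\delta)\ell$, the correct $\sigma$ and $a$, and $r=|\F|$. With constant probability, a trial has $\|\g-\x\|\le\xi$ and its $i$-th chain $\eta$-captures the $i$-th edge of $\F$ for every $i$.

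\emph{The grid.} Let $A=\|\x\|_\infty$, attained, say, at a positive entry. Follow a path in $G-\F$ from that node until the value first drops below $A/2$. This takes at most $4/A^2$ steps, so $\lambda\ge A^4/16$. Hence $\|\x\|_\infty\le b:=\min(1,3\ell^{1/4})$. The grid consists of the multiples of $\eta\sigma/D$ in $[-b,b]$, where the integer $D$ is a large constant times $n^4$.

\emph{Minimizing $\Phi$.} Encode a grid vector by the binary variables $[y_v\ge t]$, as in \cite{Ishi}. Their consistency is a set of implications. Feasibility for a chain with numbers $\alpha<\beta$ is equivalent to the following conditions on the sequence $u_1,v_1,\dots,u_N,v_N$:
\begin{itemize}
\item $y_{u_1}\ge\beta$ and $y_{v_N}\le\alpha$;
\item a term with value above $\alpha$ has value at least $\beta$;
\item if a term has value at least $\beta$, so does the preceding term;
\item if $y_{v_j}\ge\beta$, then $y_{u_{j+1}}\ge\beta$.
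\end{itemize}
These are fixed values and implications. Any function of one entry $y_v$ is affine in the binary variables, and $\phi_e(y_v)$ has nonnegative coefficients on them. Expanding the squares in (\ref{eq_Phi}) therefore gives a quadratic function whose products all have nonpositive coefficients. Such a function is minimized under implications by one minimum cut \cite{PR}.

\emph{A good feasible vector exists.} Divide $\mathbb R$ into cells with endpoints in $\eta\sigma\mathbb Z$. Remove the cells that meet $[x_u-2\eta\sigma,x_u+2\eta\sigma]$ for some $u\in\T$, and call the remaining set $\B$. The removed length is at most $12h\eta\sigma$, so $\mu(\B)\ge1-\xi$.

For the $i$-th edge $(u,v)$ of $\F$, the numbers $x^\B_v<x^\B_u$ are multiples of $\eta\sigma$ in $[-C_1\sigma,C_1\sigma]$. With constant probability they are drawn as $\alpha_i,\beta_i$ for every $i$. Then $\x^\B$ is feasible by the definition of capture, and the edges of $\F$ contribute zero to (\ref{eq_Phi}). Rounding toward zero to the grid preserves both properties. Call the rounded vector $\y^*$.

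By (\ref{eq_level}) and the choice of $D$, the first term of $\Phi(\y^*)$ is at most $\lambda/\ell+\xi\le1+2\xi$. Also $\g^T\y^*\ge\mu(\B)-2\xi\ge1-3\xi$. Therefore the computed minimizer $\y$ satisfies
\begin{equation}
\label{eq_good}
\Phi(\y)\le-(1-8\xi).
\end{equation}

\emph{The selected edges are good.} Let $\F'$ be the set of at most $h$ edges selected by $\y$, and let $\lambda'=\lambda_2(G-\F')$. An edge $e=uv\notin\F'$ has both ends on the same side of $(\alpha_i,\beta_i)$ for every chain $i$ containing it. Its term in (\ref{eq_Phi}) is thus $(y_u-y_v)^2/\ell$. Since $\g\perp\one$,
\begin{equation}
\label{eq_sound}
\Phi(\y)\ge\frac{\lambda'}\ell\|\bP\y\|^2-2\|\g\|\,\|\bP\y\|\ge-\frac{\ell(1+\xi)^2}{\lambda'} .
\end{equation}
Together with (\ref{eq_good}) and (\ref{eq_ess}), this gives
\[
\lambda'\le\frac{(1+\xi)^2}{1-8\xi}\,(1+\eps/3)\,\OPT_h(G)\le(1+2\eps/3)\,\OPT_h(G).
\]

A constant number of trials gives success probability at least $2/3$, and there are $O(n\log^2n)$ iterations. A trial is abandoned if its walks take more than a large constant times their expected total length. This keeps its success probability above a constant. Carrying out the sampling and linear algebra with polynomially many bits changes the probabilities and the ratio by negligible amounts, which the remaining slack absorbs. \qed

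\section{Proof of Theorem \ref{thm_node}}
\label{app_node}
Write $d=d_{\max}$. If at most $q$ nodes disconnect $G$, return them. Otherwise $q<d$. Put $h=qd$. Let $\R$ be optimal, and let $\lambda^*=\lambda_2(G-\R)>0$. We always try the empty set, so assume $\lambda_2(G)>(1+\eps)\lambda^*$.

Among the edges meeting $\R$, keep a forest that attaches the nodes of $\R$ to $G-\R$ as pendant trees. Let $\F_0$ consist of the other edges meeting $\R$. Extend a Fiedler vector of $G-\R$ so that it is constant on each tree. This shows $\lambda_2(G-\F_0)\le\lambda^*$. Define $\F\ne\varnothing$ and $\lambda$ as in Sec. \ref{sec_alg}. Let $\lambda_0$ be the constant with $3\lambda_0^{1/4}\sqrt q=\xi/5$. We run the algorithms for both cases below and keep the best output.

\emph{Case 1: $\lambda\le\lambda_0$.} Run the loops of Algorithm \ref{alg} with the following change. Assign each edge of $\F$ to one of its ends in $\R$. Guess which edges are assigned to the same node, and whether that node is the tail or the head of each. This puts the chains in at most $q$ groups. Every edge of a chain now names a candidate node, its tail or its head. In each group, keep only the candidates named by all its chains.

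Consider two chains $i,j$ of a group whose true node is $p$. Number them so that $\beta_i>\alpha_j$. A candidate before $p$ in chain $i$ has $\y^*$-value at least $\beta_i$. One after $p$ in chain $j$ has value at most $\alpha_j$. Thus $p$ is regular for these two orders, in the sense of Appendix \ref{app_chain}. For each pair in turn, discard the irregular candidates from the whole group. The node $p$ survives, and all chains of the group now list the same candidates in the same order.

Require the chains of a group to select the same index. This amounts to equalities between binary variables, so a minimum cut still minimizes $\Phi$. The vector $\y^*$ remains feasible, so (\ref{eq_good}) holds.

The selected edges are covered by the set $\R'$ of at most $q$ selected candidates. Let $\y'$ be the restriction of $\y$ to $\V\setminus\R'$, minus its mean. The entries of $\y$ are at most $b\le3\lambda_0^{1/4}$ in absolute value, so $\|\bP\y\|\le\|\y'\|+2\xi/5$. As in (\ref{eq_sound}),
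\[
\Phi(\y)\ge-\frac{\ell(1+\xi)^2}{\lambda_2(G-\R')}-\xi .
\]
Hence $\lambda_2(G-\R')\le(1+\xi)^2\lambda/(1-9\xi)\le(1+2\eps/3)\lambda^*$.

\emph{Case 2: $\lambda>\lambda_0$.} Now $\lambda^*\ge\lambda_0/2$. Let $\z$ be a unit Fiedler vector of $G-\R$, extended by zero. The vector $(\bL-\lambda^*\bI)\z$ is supported within distance one of $\R$. On $\one^\perp$, the spectrum of $\bL-\lambda^*\bI$ lies in $[\eps\lambda_0/2,2d]$. Hence
\[
\z'=\z-\Bigl(\bI-\frac{\bL-\lambda^*\bI}{2d}\Bigr)^k\z
\]
is supported within distance $k$ of $\R$, and $\|\z-\z'\|\le(1-\eps\lambda_0/4d)^k$. For a large constant $k$, the restriction of $\z'$ to $G-\R$ has energy at most $(1+\eps/4)\lambda^*$ times its squared norm.

Link two nodes of $\R$ if their distance in $G$ is at most $2k+1$. The resulting clusters split this vector into pieces with disjoint, nonadjacent supports. One nonzero piece, belonging to a cluster $\R'$, satisfies the same energy bound. Its support is not adjacent to $\R\setminus\R'$, so the bound also holds in $G-\R'$.

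This support has constant size. If $n$ exceeds a suitable constant, subtracting the mean loses at most a fraction $\eps/4$ of the squared norm. Then $\lambda_2(G-\R')\le(1+2\eps/3)\lambda^*$. The set $\R'$ lies in a ball of radius $q(2k+1)$, so there are $O(n)$ sets to try. For smaller $n$, try all sets. \qed

\section{Proof of Theorem \ref{thm_hard}}
\label{app_hard}
We use two gadgets. A \emph{rope} of width $b$ has $k\ge2$ layers of $b$ nodes. Consecutive layers are completely joined, and its two end nodes are joined to the first and the last layer, respectively. Its resistance is $2/b+(k-1)/b^2$. After $h<b/2$ edge removals it is still connected and contains a rope of width $b-h$. So its resistance grows by a factor of at most $(1-h/b)^{-2}$.

For a graph $Y$ with $n_0$ nodes and terminals $s,t$, form $Y_N$ by identifying $s$ and $t$ with one node each of two new $N$-cliques, where $N\ge2h+4$. Let $|\F|\le h$, let $Y-\F$ be connected, and let $R$ be its $s$--$t$ resistance. Then
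\begin{equation}
\label{eq_transfer}
NR/2\le1/\lambda_2(Y_N-\F)\le NR/2+O(n_0^2).
\end{equation}
For the left inequality, test with the $s$--$t$ potential, extended as a constant on each clique. For the right one, $1/\lambda_2$ is at most the trace of the Laplacian pseudoinverse. This trace is the sum of all pairwise resistances divided by the number of nodes. Resistances inside each clique are at most $4/N$, which gives the bound.

(a) It is NP-complete to decide whether $h$ edge removals can separate three terminals $s,m,t$ of a graph $X$ pairwise \cite{Dahl}. Let $X$ have $p$ nodes, and fix $\delta\in(0,1/2]$. Form $Y$ from $X$ by adding ropes of width $\lceil3h/\delta\rceil$. Join $m$ to $s$ and to $t$ by ropes of equal resistance $R_0\ge p/\delta$. Join $m$ to every nonterminal by a rope of resistance at least $pR_0/\delta$. Then $Y$ stays connected after any $h$ removals.

Suppose $h$ removals separate the terminals in $X$. Put potential $0$ on the component of $s$ in $X$, potential $1$ on that of $t$, and $1/2$ on the other components. Extend harmonically along the ropes. The energy is at most $(1+\delta)/(2R_0)$, so $R\ge2R_0/(1+\delta)$.

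Otherwise, every $h$ removals leave two terminals joined by a path in $X$. Then $R\le p+(1+\delta)R_0\le(1+2\delta)R_0$. By (\ref{eq_transfer}) with polynomially large $N$, the values of $\OPT_h(Y_N)$ in the two cases differ by a factor $2-O(\delta)$.

(b) We reduce from finding an independent set of size $h$ in a graph $X$ with $p>h$ nodes, which is W[1]-hard \cite{Cygan}. Attach leaves until each node of $X$ has degree $p$. Call the result $Y$, with $n_0$ nodes. A set $\cS$ of $h$ nodes of $Y$ has $\operatorname{cut}(\cS)\le ph$, with equality exactly when it is an independent set of $X$.

Let $\nu=Cn_0^3$ for a large absolute constant $C$. Take two copies of $K_\nu$ with the edges of $Y$ deleted, and join the two copies of each node of $Y$ by a matching edge. This is $G$.

Suppose a removal set leaves $t$ matching edges. The Laplacian is that of two disjoint cliques plus a matrix $\mathbf D$ of norm $O(n_0)$. Let $\mathbf v$ be the unit vector with opposite constant values on the two copies. Then $\mathbf v^T\mathbf D\mathbf v=2t/\nu$ and $\|\mathbf D\mathbf v\|^2=4t/\nu$. The two cliques have eigenvalue $\nu$ on $\{\one,\mathbf v\}^\perp$, so
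\[
2t/\nu-8t/\nu^2\le\lambda_2\le2t/\nu .
\]
Thus any $h$ matching edges beat every other kind of removal set by at least $1/\nu$.

Now remove the matching edges at $\cS$, and let $\T=\V(Y)\setminus\cS$. Put $\bB=2\operatorname{diag}(\one_\T)-\bL_Y$ on $\mathbb R^\nu$. The Fiedler vector is antisymmetric between the copies, so $\lambda_2$ is an eigenvalue of $\nu\bI-\one\one^T+\bB$. With $z=\nu-\lambda_2$, this means $\one^T(z\bI+\bB)^{-1}\one=1$. We have
\[
\one^T\bB\one=2|\T|,\qquad \one^T\bB^2\one=4|\T|,\qquad \one^T\bB^3\one=8|\T|-4\operatorname{cut}(\cS).
\]
Expanding the inverse and substituting for $z$ gives
\[
\lambda_2=\frac{2|\T|}\nu-\frac{4|\T|}{\nu^2}
+\frac{4|\T|^2+8|\T|-4\operatorname{cut}(\cS)}{\nu^3}+O\Bigl(\frac{n_0^3}{\nu^4}\Bigr).
\]
Here $|\T|=n_0-h$, and the error is below $\nu^{-3}$. Since $\lambda_2\le1$, a solution with ratio $1+\nu^{-3}$ maximizes $\operatorname{cut}(\cS)$. It therefore decides the instance, which proves both claims.

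(c) Let $Y$ be the series connection, from $s$ to $t$, of the following parts: a $4$-cycle entered at opposite corners, two \emph{decoys}, and a rope of large resistance $R_0$. A decoy is an edge in parallel with a fixed rope of resistance at least $2$. All ropes have width $3$. Removing two edges of the cycle disconnects $Y_N$.

Fix $Y$, possibly with a decoy edge removed, and let $N\to\infty$. Scale a Fiedler vector $\y$ of $Y_N$ to energy one. The clique edges at $s$ and $t$ show that $\|\y\|=\sqrt{N/2}\,|y_s-y_t|+O(1)$. By (\ref{eq_transfer}), $\|\y\|^2\ge NR/2$, so $(y_s-y_t)^2\ge R-o(1)$. The minimizer in the Dirichlet principle is unique. Hence the differences of $\y$ along the edges converge, up to a common factor, to the unit $s$--$t$ current.

That current is at least $2/3$ on a decoy edge, $1/2$ on the cycle, and at most $1/3$ elsewhere. For large $N$ the greedy rule therefore removes the two decoy edges. This raises $R\ge R_0$ by an absolute constant. By (\ref{eq_transfer}), it lowers $\lambda_2$ by a fraction $O(1/R_0)+o(1)$. \qed

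\end{document}
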